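# EXACTNESS OF THE RECTANGULAR LIKELIHOOD RELAXATION: A PROOF BY VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A likelihood region for a tabular Markov decision process ties all transition rows to one budget. Its rectangular hull gives that budget to each row separately. A recent theorem decides when the two sets assign a policy the same worst-case return, using a procedure that repeatedly deletes states. We give a shorter proof of the full result. Once the budget has been divided among the rows, the deletion procedure is value iteration: the states surviving $k$ passes are exactly those whose values have not moved after $k$ sweeps started at the rectangular value. This identity follows from one induction. Necessity, sufficiency, an attaining model, and the criterion for full-support initialization are all read from it.

## 1 INTRODUCTION

Pessimistic model-based offline reinforcement learning scores a policy by its lowest return among models of nearly maximal likelihood (Uehara & Sun, 2023). Robust dynamic programming computes such a minimum when the rows of the model vary independently (Iyengar, 2005; Nilim & El Ghaoui, 2005). A likelihood region generally lacks this product structure, and enlarging it to a product may lower the score.

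When does the enlargement cost nothing? The main result of Anonymous (2027, Theorems 2–3), hereafter *the source paper*, answers this question for every stationary policy and initial distribution. Its proof first identifies the output of a deletion procedure with a greatest closed set. Necessity follows by extracting the reachable set of a worst-case model and replacing some of its rows. Sufficiency follows by assembling a model whose trajectories stay in a closed set. Full-support initialization is treated by a second construction and its own converse.

We replace these five arguments by **one identity**. Fix a division $u$ of the budget, let $T_u$ be its robust Bellman operator, and let $v$ be the value of the hull. Then

$$\{\text{states surviving }k\text{ deletion passes}\}=\{s:(T_u^kv)(s)=v(s)\}.$$

The reason is that $T_u^{k+1}v-v$ is built from two nonnegative terms. One vanishes when a row minimizes the expectation of $v$. The other vanishes when the row is supported on the previous survivors.

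The theorems are the source paper's, and we keep their numbers. We also retain, and prove, two elementary steps from it: a resolvent identity and a one-row perturbation. The contribution is Proposition 5 and the derivation of the exactness criteria from it. Appendix C compares the proofs and credits related ideas.

## 2 The likelihood region and its budget allocations

Fix finite state and action sets $\mathcal S,\mathcal A$, rewards $r(s,a)\in[0,1]$, a discount $\gamma\in(0,1)$, an initial law $\mu$, and a stationary randomized policy $\pi$. A *row* is a pair $i=(s,a)$, and it is *selected* if $\pi(a\mid s)>0$. For a kernel $P=(P_i)$, let $P_\pi$ and $r_\pi$ be the transition matrix and reward vector averaged over $\pi$. The value and discounted occupancy are

$$V_P=(I-\gamma P_\pi)^{-1}r_\pi,\qquad d_P(s,a)=(1-\gamma)\,[\mu^\top(I-\gamma P_\pi)^{-1}](s)\,\pi(a\mid s).$$

Vectors are compared coordinatewise, $\{w=v\}$ abbreviates $\{s:w(s)=v(s)\}$, and $\Delta(X)$ is the set of probability laws on $X$.

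Each row has a nonempty declared successor set $X_i\subseteq\mathcal S$, a domain $\mathcal D_i\subseteq\Delta(X_i)$, and a cost $K_i$:

| Type of row | Domain $\mathcal D_i$ | Cost $K_i(p)$ |
|---|---|---|
| known | $\{P_i^0\}$ | $0$ |
| uncovered (no observations) | $\Delta(X_i)$ | $0$ |
| covered ($N_i>0$ observations with empirical law $\widehat p_i$) | $\Delta(X_i)$ | $N_i\sum_{x:\widehat p_i(x)>0}\widehat p_i(x)\log\frac{\widehat p_i(x)}{p(x)}$ |

The last cost is $+\infty$ if $p$ vanishes at an observed successor. Unobserved members of $X_i$ remain available. For $0\le b<\infty$, the likelihood region is

$$\mathcal U_b=\Big\{P\in\prod_i\mathcal D_i:\ \sum_iK_i(P_i)\le b\Big\}.$$

Its *rectangular hull* $\mathcal R_b$ is the product of its row projections. The object of study is the gap

$$G=\min_{P\in\mathcal U_b}\mu^\top V_P-\min_{P\in\mathcal R_b}\mu^\top V_P .$$

For a vector $u\ge0$ indexed by rows, put $\mathcal B_i(u_i)=\{p\in\mathcal D_i:K_i(p)\le u_i\}$, and call $\mathcal B(u)=\prod_i\mathcal B_i(u_i)$ a *box*. Call $u$ an *allocation* if $\sum_iu_i\le b$. Each cost is nonnegative, lower semicontinuous, and zero somewhere on its domain. Hence all these sets are nonempty and compact, the minima are attained, and

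$$\mathcal U_b=\bigcup_{\text{allocations }u}\mathcal B(u),\qquad \mathcal R_b=\mathcal B(b\mathbf 1).\tag{1}$$

For the first equality, take $u_i=K_i(P_i)$. For the second, complete any $p\in\mathcal B_i(b)$ with rows of cost zero.

Each box has the Bellman operator

$$(T_uw)(s)=r_\pi(s)+\gamma\sum_a\pi(a\mid s)\min_{p\in\mathcal B_{sa}(u_{sa})}p^\top w .\tag{2}$$

Because every $p$ is a probability vector, $T_u$ is monotone and a $\gamma$-contraction in the sup norm. Its iterates therefore converge to a unique fixed point $V_u$.

**Lemma 1 (Classical rectangular evaluation).** *Every $P\in\mathcal B(u)$ satisfies $V_P\ge V_u$, and some $P\in\mathcal B(u)$ satisfies $V_P=V_u$.*

Appendix A recalls the proof. Write $v=V_{b\mathbf 1}$ for the rectangular value. By (1) and Lemma 1,

$$G=\min_{\text{allocations }u}\mu^\top(V_u-v),\qquad V_u\ge v\ \text{ for every allocation }u.\tag{3}$$

## 3 When the relaxation is exact

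### 3.1 The criteria to be proved

For $p\in\mathcal B_i(b)$, define the *residual*

$$e_i(p)=p^\top v-\min_{q\in\mathcal B_i(b)}q^\top v\ \ge0,$$

and call $p$ a *minimizer* of row $i$ if $e_i(p)=0$. For a covered row, let $c_i$ be the least cost of a minimizer. Let $\kappa$ be the sum of $c_i$ over the selected covered rows.

**Theorem 2 (Gap identity and saturation; Anonymous, 2027).**

*(a) The gap is*

$$G=\min_{P\in\mathcal U_b}\frac{\gamma}{1-\gamma}\sum_id_P(i)\,e_i(P_i).\tag{4}$$

*It vanishes if and only if some $P\in\mathcal U_b$ uses a minimizer at every row with $d_P(i)>0$.*

*(b) If $b>0$ and $i$ is covered, then $c_i=b$ when $\widehat p_i^\top v>\min_{X_i}v$, and $c_i=0$ otherwise.*

*(c) If $\kappa\le b$, then $G=0$. The converse holds when $\mu$ has full support and can fail otherwise. Moreover, $\mathcal U_0=\mathcal R_0$.*

A row is *critical* if it is selected, covered, and satisfies $\widehat p_i^\top v>\min_{X_i}v$. A *candidate* $j$ is a critical row or the symbol $\perp$. It allows the following laws at a selected row $i$:

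| Row $i$ | Laws allowed by $j$ |
|---|---|
| known | $P_i^0$ |
| uncovered | all laws on $\arg\min_{X_i}v$ |
| covered, not critical | $\widehat p_i$ |
| critical, $i=j$ | all minimizers |
| critical, $i\ne j$ | none |

The deletion procedure starts from $Z_j^0=\mathcal S$ and sets

$$Z_j^{k+1}=\{s\in Z_j^k:\ \text{every selected row at }s\text{ has an allowed law supported in }Z_j^k\}.\tag{5}$$

Its output is $Z_j^\infty=\bigcap_kZ_j^k$.

**Theorem 3 (Exactness for any initialization; Anonymous, 2027).** *For $b>0$ and every $\mu$,*

$$G=0\iff \operatorname{supp}\mu\subseteq Z_j^\infty\ \text{ for some candidate }j.$$

*For each candidate $j$, a single $P\in\mathcal U_b$ satisfies $V_P=v$ throughout $Z_j^\infty$. The procedure (5) stops after at most $|\mathcal S|$ strict reductions.*

### 3.2 A deletion pass is a sweep of value iteration

The specific form of the likelihood enters through one fact about a single row.

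**Lemma 4 (Minimizers of a covered row).** *Let $p$ be a minimizer of a covered row $i$. Then $\operatorname{supp}\widehat p_i\subseteq\operatorname{supp}p$. If $\widehat p_i^\top v=\min_{X_i}v$, then $\widehat p_i$ is also a minimizer. Otherwise $K_i(p)=b$.*

When $b>0$, an allocation $u$ gives the whole budget to at most one row. Let $j(u)$ be that row if it exists and is critical, and let $j(u)=\perp$ otherwise.

**Proposition 5 (Deletion is value iteration).** *For $b>0$, every allocation $u$, and every $k\ge0$,*

$$\{T_u^kv=v\}=Z_{j(u)}^k,\qquad\text{and consequently}\qquad\{V_u=v\}=Z_{j(u)}^\infty .\tag{6}$$

By (3), the gap vanishes exactly when one of the sets $\{V_u=v\}$ contains the initial support. Equation (6) identifies these sets, so it gives *both directions* of Theorem 3. The attaining kernel is the one already supplied by Lemma 1. The full-support criterion is the case in which nothing is deleted. Appendix B contains the complete proofs.

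## 4 Discussion and conclusions

The candidates of Theorem 3 record which critical row, if any, receives the entire budget. The deletion procedure records where value iteration then stays at $v$. This explains why one candidate must serve the whole initial support: the minimum in (3) chooses one allocation.

Proposition 5 also gives a meaning to every intermediate pass, and it finds the exact states of every allocation, optimal or not. It determines only *where* $V_u-v$ vanishes. The source paper's bounds on a positive gap and its statistical guarantees are separate results, which we do not revisit.

## AI USE STATEMENT

This note was written by an AI system. Its proofs have not been checked in a proof assistant.

## REPRODUCIBILITY STATEMENT

Section 2 and Appendices A–B contain the entire argument. No result of the source paper is assumed, and no computation is used.

## A THE RESOLVENT AND ONE COVERED ROW

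*Proof of Lemma 1 and Theorem 2(a).* For every kernel $P$ and vector $w$,

$$V_P-w=(I-\gamma P_\pi)^{-1}\,[\,r_\pi+\gamma P_\pi w-w\,],$$

and $(I-\gamma P_\pi)^{-1}=\sum_{t\ge0}\gamma^tP_\pi^t$ has nonnegative entries. Take $w=V_u=T_uV_u$ and $P\in\mathcal B(u)$. By (2), the bracket is nonnegative, and it is zero if each $P_i$ attains its minimum in (2). This proves Lemma 1.

For $u=b\mathbf 1$, the bracket at $s$ equals $\gamma\sum_a\pi(a\mid s)e_{sa}(P_{sa})$. Multiplying by $\mu^\top$ and minimizing over $\mathcal U_b$ gives (4). That minimum is attained and its summands are nonnegative, which gives the test for $G=0$. □

*Proof of Lemma 4 and Theorem 2(b).* The support inclusion holds because $K_i(p)<\infty$. Choose $x\in\arg\min_{X_i}v$. If $\widehat p_i^\top v=v(x)$, no law on $X_i$ has a smaller mean, so $\widehat p_i$ is a minimizer and $c_i=0$.

Otherwise $\widehat p_i$, and hence $p$, charges a state of value above $v(x)$. For $0<t<1$, the law $p_t=tp+(1-t)\delta_x$ then has a smaller mean than the minimizer $p$, so $p_t\notin\mathcal B_i(b)$. Since $p_t\ge tp$,

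$$b<K_i(p_t)\le K_i(p)+N_i\log(1/t).$$

Letting $t\uparrow1$ gives $K_i(p)\ge b$. Thus every minimizer costs exactly $b$, and $c_i=b$. □

## B VALUE ITERATION AND EXACTNESS

### B.1 The induction

*Proof of Proposition 5.* Put $j=j(u)$ and $w_k=T_u^kv$. Subtracting $v=T_{b\mathbf 1}v$ from $w_{k+1}=T_uw_k$ gives

$$w_{k+1}(s)-v(s)=\gamma\sum_a\pi(a\mid s)\min_{p\in\mathcal B_{sa}(u_{sa})}\big[\,e_{sa}(p)+p^\top(w_k-v)\,\big].\tag{7}$$

The case $k=0$ shows $w_1\ge w_0=v$. By monotonicity, $w_k$ increases to $V_u$. The sets $\{w_k=v\}$ therefore decrease from $\mathcal S$, and their intersection is $\{V_u=v\}$. It remains to check that they follow the rule (5).

Let $Z=\{w_k=v\}$. Both terms in the bracket of (7) are nonnegative, and the minimum is attained. So $w_{k+1}(s)=v(s)$ if and only if every selected row $i$ at $s$ has *a minimizer of cost at most $u_i$ supported in $Z$*. For each such row, this is the same as having an allowed law supported in $Z$:

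- If $i$ is known, uncovered, or equal to $j$, its minimizers are exactly its allowed laws, and all cost at most $u_i$.
- If $i$ is critical and $i\ne j$, then $u_i<b$. By Lemma 4, neither kind of law exists.
- If $i$ is covered and not critical, Lemma 4 makes $\widehat p_i$ a minimizer of cost zero whose support lies in that of every minimizer. Both conditions say $\operatorname{supp}\widehat p_i\subseteq Z$. □

### B.2 Reading off the criteria

*Proof of Theorem 3.* By (3) and (6), $G=0$ if and only if $\operatorname{supp}\mu\subseteq Z_{j(u)}^\infty$ for some allocation $u$. Every candidate $j$ is of the form $j(u)$: take $u=0$ for $\perp$, and otherwise give all of $b$ to row $j$. For this $u$, Lemma 1 supplies $P\in\mathcal B(u)\subseteq\mathcal U_b$ with $V_P=V_u$, which equals $v$ on $Z_j^\infty$. Finally, each strict reduction removes a state, and (5) is constant after a pass that removes none. □

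*Proof of Theorem 2(c).* If $b=0$, then (1) gives $\mathcal U_0=\mathcal B(0)=\mathcal R_0$, and $G=\kappa=0$.

Let $b>0$. By part (b), $\kappa\le b$ means that there is at most one critical row. The first pass of (5) deletes exactly the states with a critical row other than $j$. Hence $\kappa\le b$ if and only if $Z_j^\infty=\mathcal S$ for some $j$. By Theorem 3, this implies $G=0$, and it is equivalent to $G=0$ when $\mu$ has full support.

To see that the converse can fail, take one action and states $1,2,g,z$. Let $g,z$ be known and absorbing, with reward one at $g$ and zero at every other state. Rows $1$ and $2$ have successor set $\{g,z\}$, and each was observed once, moving to $g$. Since $v(g)>v(z)$, both are critical and $\kappa=2b$. Candidate $1$ deletes only state $2$, so $G=0$ for $\mu=\delta_1$. □

## C PROOF DEPENDENCIES AND RELATED WORK

### C.1 What is retained and what is removed

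The only earlier proof of Theorems 2–3 that we know is in Appendices A–B of the source paper. The table compares it with ours.

| Step in the source paper | In this note |
|---|---|
| Hull geometry and rectangular evaluation (A.1–A.2) | Retained as (1) and Lemma 1, for an arbitrary box |
| Resolvent identity for the gap (B.2) | Retained, sharing its computation with Lemma 1 |
| Saturation by mixing toward a lowest-value successor (B.2) | Retained, with an explicit inequality in place of continuity |
| Deletion yields the greatest closed set (B.3) | Not needed |
| Necessity through a reachable set and row replacement (B.3) | Replaced by Proposition 5 |
| Sufficiency through kernel assembly and confinement of trajectories (B.3) | Replaced by the same proposition and Lemma 1 |
| A second kernel assembly when $\kappa\le b$ (B.2) | The case $Z_j^\infty=\mathcal S$ |
| Its converse through an occupancy lower bound (B.2) | The same case |

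No additional tool pays for these removals. Lemma 1 is the classical fact of Iyengar (2005) and Nilim & El Ghaoui (2005) that both proofs already need to identify the rectangular return with $\mu^\top v$. The support inclusion in Lemma 4 is also used by the source paper, and the four-state example is a reduced form of its unreachable-branch example.

### C.2 Related ideas

**Unions of boxes.** Kumar et al. (2025, Proposition 3.2) write an $L_p$ ball of kernels as a union of rectangular sets in order to evaluate policies. The likelihood version (1) is Proposition 1 of the source paper. That paper notes the resulting minimum over allocations, but does not use it in its exactness proofs.

**Zero sets of Bellman iterations.** Finding the states of value zero by a recursion on supports is standard in probabilistic verification (Baier & Katoen, 2008, Section 10.6). Related passages from monotone maps to finite set operators appear in Akian et al. (2014) and Baldan et al. (2021). Proposition 5 applies this familiar idea to the excess $T_u^kv-v$.

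**Linear objectives on a divergence ball.** Filippi et al. (2010) solve the row problem explicitly. They observe that its optimizer lies on the boundary of the ball and keeps every observed transition positive. These are the phenomena behind Lemma 4.

**Compatibility with dynamic programming.** Grand-Clément et al. (2026) use simultaneous solvability to characterize uncertainty sets for which a Bellman equation is valid for all policies, rewards, discounts, and initial laws. The theorems proved here concern one fixed instance, and our proof does not use that characterization.
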